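# Expander Decomposition with Quasi-Polylogarithmic Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Yoshida showed that spectral clustering is stable under random edge deletions when the input graph has a significant cluster structure. We show that every graph can be clustered stably, even when the deleted edge is chosen in the worst case, provided that it is chosen independently of the algorithm's random seed.

Fix $\varepsilon\in(0,1)$. We give a randomized polynomial-time algorithm that partitions any simple $n$-vertex graph into induced expanders of conductance $2^{-O((\log\log n)^2)}$. In expectation, it cuts at most an $\varepsilon$ fraction of the edges, and changing one edge moves vertices of total volume only $2^{O((\log\log n)^3)}$. For graphs of polylogarithmic maximum degree, the inverse conductance (with high probability) and the sensitivity can both be made polylogarithmic. If clusters need only be well connected within the whole graph, we obtain average sensitivity $O(\varepsilon^{-1}\log^3 n)$ on all graphs, and we show that $\Omega(\varepsilon^{-1})$ is necessary for large $n$.

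## 1 Introduction

Graph clustering looks for vertex sets that are well connected inside and joined by few edges. The input is rarely known exactly, so we would like the clusters to change little when a few edges do.

Peng and Yoshida [15] studied this question for spectral clustering. Suppose that each edge is deleted with probability $p$, and let $\nu_i$ be the $i$-th smallest eigenvalue of the normalized Laplacian. They bounded the expected volume of the vertices that change sides by $O(\nu_2\nu_3^{-2}\operatorname{vol}(G)+1)$. Their assumptions include a spectral gap, logarithmic minimum degree, and connectivity that is likely to survive the deletions. Their work raises three questions.

- Their experiments show a change roughly proportional to $p$, but the bound does not tend to zero with $p$. Can the change be charged to the deleted edges?
- Spectral clustering is unstable on graphs without a gap, such as cycles. Does stable clustering require a gap?
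- A few well-chosen deletions can change its output completely. Must the perturbation be random?

To ask these questions for arbitrary graphs, we need a notion of good clustering that always exists. We use that of Kannan, Vempala and Vetta [11], now called an *expander decomposition*: each cluster induces a graph of conductance at least $\phi$, and at most an $\varepsilon$ fraction of the edges is cut. The number of clusters is not prescribed. The usual construction removes sparse cuts recursively. Its depth can be logarithmic or worse, so amplifying a perturbation by even a constant factor per level gives a polynomial loss.

### 1.1 Our contributions

We give three randomized algorithms. Each cuts at most $\varepsilon m$ of the $m$ edges in expectation. *Sensitivity* is the expected volume of the vertices that move when one edge is changed and the random seed is kept. Let $\Lambda=10\varepsilon^{-1}\ln n$.

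| Theorem | Graphs | Clusters | Sensitivity |
|---|---|---|---|
| 5.1 | all | induced $2^{-O(\log^2\Lambda)}$-expanders | $2^{O(\log^3\Lambda)}$ |
| 6.1 | maximum degree $\le\Delta$ | induced $(\Delta\Lambda)^{-O(1)}$-expanders, with high probability | $(\Delta\Lambda)^{O(1)}$ |
| 4.1 | all | $\Omega(\varepsilon^2/\log^3n)$-linked, with high probability | $O(\varepsilon^{-2}\log^4n)$; on average $O(\varepsilon^{-1}\log^3n)$ |

Being *linked* is a spectral form of weak expansion, in which a cluster may use outside edges for its connectivity. In that row, the linkage and the average sensitivity both have the optimal dependence on $\varepsilon$.

Each bound gives a $p$-average sensitivity proportional to $pm$ (Lemma 3.1). If the graph consists of strong expanders joined by very few edges, the output is close to that partition (Lemma 3.2). These are new algorithms, and we make no new claim about the eigenvector algorithms of [15].

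> Clusters of high conductance can be chosen stably in every graph, with no assumption on the spectrum or the minimum degree.

Theorem 5.1 is the main result. Its basic step labels each vertex by a correlated sample from its PageRank vector. The key observation is that this step at time scale $t$ barely disturbs the PageRank vectors at time scale $t/\operatorname{poly}(\Lambda)$. We use this to halve, in each round, an entropy that measures how far the clusters are from being expanders. After $O(\log\Lambda)$ rounds, one minimum cut finishes the decomposition.

### 1.2 Organization

Section 2 discusses earlier work, and Section 3 collects definitions and tools. Section 4 treats linked clusters and lower bounds. Sections 5 and 6 construct induced expanders in general graphs and in bounded-degree graphs. Section 7 concludes.

## 2 Related Work

Average sensitivity was introduced by Varma and Yoshida [19] and applied to spectral clustering in [15]. Liu, Velegkas, Yoshida and Zhou [13] give stable algorithms for cut problems, with guarantees that depend on the input, for example on its second Laplacian eigenvalue. We know of no published sensitivity bound for expander decomposition.

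Weak expander decompositions go back to Spielman and Teng [17]; see [6] for recent work. Saranurak and Wang [16] obtain induced expanders by flow-based trimming. Dynamic algorithms maintain expanders and expander decompositions with few changes per update [7, 8, 14]. Their outputs depend on the order of past updates, so they do not bound sensitivity. Our output depends only on the current graph and the seed.

The closest construction to our basic step is due to Hutchcroft and Lopez [9]. They group vertices by the endpoints of coupled random walks to find sets of controlled size and small boundary. We use such partitions to obtain expansion and stability.

Several other ingredients are borrowed. Correlated sampling appears in [3, 5], and concatenated hashes in [10]. Lemma 3.3 is a PageRank version of a known entropy bound for neighboring walks [4]. Our use of increasing scales resembles the strong regularity lemma [1]. Our trimming step is related to [2, 16], and its stability rests on the monotonicity of submodular minimizers [18]. The grouping into connected blobs in Section 6 follows [12].

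## 3 Preliminaries

Graphs are simple and undirected, on a fixed set $V$ of $n\ge2$ vertices. The input $G=(V,E)$ has $m$ edges and degrees $d_v$, and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Throughout, $\varepsilon\in(0,1)$, $\Lambda=10\varepsilon^{-1}\ln n$, and $\|\cdot\|$ is the entrywise $\ell_1$ norm. For a vector $x$, we write $x(S)=\sum_{v\in S}x_v$. Running times assume exact arithmetic and exact sampling of real random variables.

### 3.1 Sensitivity

Pad two partitions with empty sets to equal length. As in [15], define
$$d_{\rm vol}(\mathcal P,\mathcal Q)=\min_{\sigma}\sum_i\operatorname{vol}(P_i\triangle Q_{\sigma(i)}),$$
where $\sigma$ ranges over bijections. If the partitions are given by labelings, then $d_{\rm vol}$ is at most twice the volume of the vertices whose labels differ.

Let $\mathcal A(G;\xi)$ be an algorithm with random seed $\xi$. It has *sensitivity* at most $\beta$ if
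$$\mathbf E_\xi\, d_{\rm vol}(\mathcal A(G;\xi),\mathcal A(G-e;\xi))\le\beta$$
for every admissible $G$ and every $e\in E$, with volumes measured in $G$. This also bounds the earth mover's distance used in [19]. For *average sensitivity*, we also average over a uniform $e\in E$. For *$p$-average sensitivity*, we replace $e$ by a set $F$ containing each edge independently with probability $p$.

**Lemma 3.1.** If the average sensitivity is at most $\beta$ on all spanning subgraphs of $G$, then the $p$-average sensitivity on $G$ is at most $(\beta+4)pm$.

*Proof.* Measuring volumes in $G-F$ decreases $d_{\rm vol}$ by at most $4|F|$. Condition on $|F|$ and delete the edges of $F$ in random order. Each is uniform among the remaining edges, and degrees only decrease. The triangle inequality gives the bound $(\beta+4)|F|$. ∎

### 3.2 Expander Decompositions

A set $C$ *induces a $\phi$-expander* if, for all $X\subseteq C$,
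$$|E(X,C\setminus X)|\ge\phi\min\{\operatorname{vol}(X),\operatorname{vol}(C\setminus X)\}.$$
Volumes are those of $G$, so this implies that $G[C]$ has conductance at least $\phi$.

Let $L_G$ be the Laplacian. A partition $\mathcal P$ is *$\lambda$-linked* if, for all $x\in\mathbb R^V$,
$$\lambda\sum_{C\in\mathcal P}\min_{c\in\mathbb R}\sum_{v\in C}d_v(x_v-c)^2\le x^\top L_Gx .$$
Taking $x=\mathbf 1_X$ shows that a $\lambda$-linked partition satisfies
$$|E(X,V\setminus X)|\ge\phi\sum_{C\in\mathcal P}\min\{\operatorname{vol}(C\cap X),\operatorname{vol}(C\setminus X)\}\qquad(X\subseteq V)\tag{1}$$
with $\phi=\lambda/2$. A partition into induced $\phi$-expanders also satisfies (1).

**Lemma 3.2.** Suppose that $\mathcal P$ and $\mathcal S$ satisfy (1) with parameters $\phi$ and $\psi$, and cut $a$ and $b$ edges, respectively. Then $d_{\rm vol}(\mathcal P,\mathcal S)\le4(a/\psi+b/\phi)$.

*Proof.* Let each part choose the part of the other partition that it meets in the largest volume. Summing (1) over $X\in\mathcal S$ shows that the vertices outside the choice of their $\mathcal P$-part have volume at most $2b/\phi$. The symmetric bound is $2a/\psi$. Match the parts that choose each other. Only these exceptional vertices contribute to the distance, each at most twice. ∎

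### 3.3 PageRank

Let $w_v=\max\{1,d_v\}$ and $W=\operatorname{diag}(w)$. Let $H$ be a spanning subgraph of $G$ with Laplacian $L$. Then $P=I-W^{-1}L$ is stochastic. For $t\ge1$, put
$$R=(W+tL)^{-1}W=\frac1{t+1}\sum_{j\ge0}\Big(\frac t{t+1}\Big)^jP^j .$$
Row $v$ of $R$ is the *PageRank vector* $q_v$ at time $t$. It is the endpoint distribution of a walk from $v$ whose length is geometric with mean $t$. Its support is the component of $v$ in $H$. The matrix $WR$ is symmetric, so $\sum_vw_vq_v=w$. For a pair $e=\{u,v\}$, let $\delta_e=\|q_u-q_v\|\le2$.

**Lemma 3.3.** We have $\sum_{e\in E(H)}\delta_e^2\le 2m\ln n/t$. Hence $\sum_{e\in E(H)}\delta_e\le m\sqrt{2\ln n/t}$.

*Proof.* Fix $z$ and let $f(v)=q_v(z)$. Then $Wf+tLf=w_z\mathbf 1_{\{z\}}$. Multiply by $\ln f$ and sum over the component of $z$. Since $\ln f(z)\le0$,
$$t\sum_{uv}(f(u)-f(v))(\ln f(u)-\ln f(v))\le-\sum_vw_vf(v)\ln f(v),$$
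where the left sum is over the edges of that component.

Now sum over $z$. An edge $uv$ contributes $t(\mathrm{KL}(q_u\|q_v)+\mathrm{KL}(q_v\|q_u))$ on the left, which is at least $t\delta_{uv}^2$ by Pinsker's inequality. The right side becomes $\sum_vw_v\operatorname{Ent}(q_v)$, where $\operatorname{Ent}$ is Shannon entropy in nats. This is at most $2m\ln n$, because isolated vertices contribute zero. ∎

**Lemma 3.4.** Let $q'_v$ be defined from another graph and weight vector $(H',w')$, at the same time $t$. With $\delta_e$ computed from $(H,w)$,
$$\sum_vw_v\|q_v-q_v'\|\le2t\sum_{e\in E(H)\triangle E(H')}\delta_e+4\|w-w'\|.$$

*Proof.* Direct expansion gives
$$(W'+tL')(R'-R)=(W'-W)(I-R)+t(L-L')R.$$
The first term on the right has norm at most $2\|w-w'\|$. Each changed edge $e$ contributes a matrix of norm $2t\delta_e$ to the second.

Multiply on the left by $W'(W'+tL')^{-1}=R'^\top$. Its columns are probability vectors, so the norm does not increase. This bounds $\sum_vw'_v\|q_v-q'_v\|$. Replacing $w'$ by $w$ costs at most another $2\|w-w'\|$. ∎

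**Lemma 3.5.** For all $x\in\mathbb R^V$, we have $\sum_{v,z}w_vq_v(z)(x_v-x_z)^2\le2t\,x^\top Lx$. In particular,
$$\sum_{v\in X}w_vq_v(V\setminus X)\le t\,|E_H(X,V\setminus X)|.$$

*Proof.* The left side of the first inequality equals $2x^\top W(I-R)x$. With $N=W^{-1/2}LW^{-1/2}$,
$$W(I-R)=W^{1/2}\big(I-(I+tN)^{-1}\big)W^{1/2}\preceq tL.$$
For the second inequality, take $x=\mathbf 1_X$. ∎

### 3.4 Tools from Probability

A *random hash* $h$ is defined by independent rate-one exponential variables $(\xi_z)_{z\in V}$. It maps a distribution $q$ on $V$ to $h(q)=\arg\min_z\xi_z/q(z)$.

**Lemma 3.6 (see [3]).** The value $h(q)$ has distribution $q$, and
$$\tfrac12\|q-q'\|\le\Pr[h(q)\ne h(q')]\le\|q-q'\|.$$

*Proof.* The first claim is the usual property of competing exponentials, and the lower bound holds for every coupling. Let $\tau=\|q-q'\|/2$. For $z$ in both supports,
$$\Pr[h(q)=h(q')=z]=\Big(\sum_y\max\Big\{\frac{q(y)}{q(z)},\frac{q'(y)}{q'(z)}\Big\}\Big)^{-1}\ge\frac{\min\{q(z),q'(z)\}}{1+\tau}.$$
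The sum over $z$ is at least $(1-\tau)/(1+\tau)\ge1-2\tau$. ∎

Finally, apply Fano's inequality to an optimal coupling of $q$ and $q'$. Since the binary entropy of $\tau$ is at most $2\sqrt\tau$, this gives
$$|\operatorname{Ent}(q)-\operatorname{Ent}(q')|\le(2+\ln n)\,\|q-q'\|^{1/2}.\tag{2}$$

## 4 Decomposition into Linked Clusters

**Theorem 4.1.** There is a randomized algorithm, running in time $\operatorname{poly}(n,1/\varepsilon)$, with the following properties on every graph.

1. It cuts at most $\varepsilon m$ edges in expectation.
2. Its output is $\Omega(\varepsilon^2/\log^3n)$-linked with probability at least $1-n^{-3}$.
3. Its sensitivity is $O(\varepsilon^{-2}\log^4n)$, and its average sensitivity is $O(\varepsilon^{-1}\log^3n)$.

### 4.1 Proof of Theorem 4.1

**Algorithm 1.** Let $K=\lceil5\log_2n\rceil$ and $t=2K^2\varepsilon^{-2}\ln n$. Compute the PageRank vectors of $H=G$ at time $t$. Draw independent hashes $h_1,\dots,h_K$, and give $v$ the label $(h_1(q_v),\dots,h_K(q_v))$. Output the label classes.

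By Lemmas 3.3 and 3.6, the expected number of cut edges is at most $K\sum_e\delta_e\le\varepsilon m$.

Two vertices with $\|q_u-q_v\|>1$ receive the same label with probability at most $2^{-K}\le n^{-5}$. Hence, with probability at least $1-n^{-3}$,
$$\sum_z\min\{q_u(z),q_v(z)\}\ge\tfrac12\quad\text{whenever $u,v$ have the same label.}\tag{3}$$
Assume (3), fix $x$, and let $s_v=\sum_zq_v(z)(x_v-x_z)^2$. For $u,v$ in one class $C$, multiply the inequality $(x_u-x_v)^2\le2(x_u-x_z)^2+2(x_v-x_z)^2$ by $\min\{q_u(z),q_v(z)\}$ and sum over $z$. This gives $(x_u-x_v)^2\le4(s_u+s_v)$. If $\operatorname{vol}(C)>0$, then
$$\min_c\sum_{v\in C}d_v(x_v-c)^2=\frac{\sum_{u,v\in C}d_ud_v(x_u-x_v)^2}{2\operatorname{vol}(C)}\le4\sum_{v\in C}d_vs_v .$$
By Lemma 3.5, the partition is $1/(8t)$-linked.

Deleting an edge $e$ changes $w$ by at most $2$ in norm. By Lemmas 3.4 and 3.6, the relabeled vertices have expected volume at most $K(2t\delta_e+8)$. The worst-case bound follows from $\delta_e\le2$. The average bound follows because the average of $\delta_e$ is at most $\varepsilon/K$. ∎

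### 4.2 Lower Bounds

**Proposition 4.2.** Let $\varepsilon\le1/40$ and $n\ge1/\varepsilon$. Suppose that $\mathcal A$ cuts at most $\varepsilon n$ edges of the $n$-cycle in expectation.

1. If its output on the cycle is $\lambda$-linked with probability greater than $1/2$, then $\lambda=O(\varepsilon^2)$.
2. Suppose that on each $n$-vertex path, with probability at least $9/10$, any two vertices in one cluster are at distance at most $n/2$. Then its average sensitivity on the cycle is $\Omega(1/\varepsilon)$.

*Proof.* For the first claim, some $\lambda$-linked output cuts at most $2\varepsilon n$ edges. One of its clusters contains an arc of length $k=\Omega(1/\varepsilon)$. A tent function on this arc has energy $O(k)$, and its sum of squared deviations from any constant is $\Omega(k^3)$.

For the second, let $k=\lfloor1/(40\varepsilon)\rfloor$. Choose $e$ uniformly and consider the $k$ vertices on each side of it. With probability at least $1-2k\varepsilon\ge19/20$, these $2k$ vertices lie in one cluster of the cycle. After $e$ is deleted, the two sides are at distance greater than $n/2$. So with probability at least $9/10$, no cluster meets both. When both events occur, $d_{\rm vol}\ge2k$. ∎

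In a $\lambda$-linked partition of a path, two vertices in one cluster are at distance at most $2/\lambda$. To see this, take $x$ linear between them and constant on either side. Likewise, an induced $\phi$-expander in a path has $O(1/\phi)$ vertices. The second claim therefore applies to both kinds of decomposition once $n$ exceeds a constant multiple of $1/\lambda$ or $1/\phi$.

## 5 Decomposition into Induced Expanders

**Theorem 5.1.** Let $r$ be an integer with $1\le r\le\lceil4\log_2\Lambda\rceil$. There is a randomized algorithm, running in time $\operatorname{poly}(n,1/\varepsilon)$, with the following properties on every graph.

1. It cuts at most $\varepsilon m$ edges in expectation.
2. Every cluster always induces a $\frac18\Lambda^{-24r}$-expander.
3. Its sensitivity is $\Lambda^{O(r^2\Lambda^{4/r})}$.

In particular, $r=\lceil4\log_2\Lambda\rceil$ gives conductance $2^{-O(\log^2\Lambda)}$ and sensitivity $2^{O(\log^3\Lambda)}$.

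We describe the algorithm in Section 5.1, analyze its two operations in Sections 5.2 and 5.3, and combine them in Section 5.4.

### 5.1 The Algorithm

For a partition $\mathcal P$, let $H$ consist of the edges of $G$ inside its parts. The *PageRank vectors of $\mathcal P$* are those of $H$, with weights $w$ still taken from $G$. Let $C(v)$ be the part containing $v$, and let $\pi_C$ be the distribution on $C$ proportional to $w$.

**Refine$_t(\mathcal P)$.** Draw a fresh hash $h$. Give each vertex $v$ the label $h(q_v)$, using time $t$, and return the label classes.

Since $h(q_v)\in C(v)$, the result refines $\mathcal P$.

**Trim$_t(\mathcal P)$.** Let $a_v=\frac12\|q_v-\pi_{C(v)}\|$, using time $t$. Draw $\theta$ uniformly from $[1/8,1/4]$, and find a set $X\subseteq V$ minimizing
$$F_\theta(X)=t\,|E_H(X,V\setminus X)|+\sum_{v\in X}w_v(\theta-a_v).$$
Give each vertex of $X$ a private label, and keep all other labels.

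This minimization is a single minimum $s$–$t$ cut computation.

**Algorithm 2.** Let $J=\lceil\Lambda^{4/r}\rceil\ge2$ and $t_j=\Lambda^{24j}$.

1. Give each isolated vertex a private label and all other vertices one common label. Call this partition $\mathcal P_0$.
2. For $j=1,\dots,r$, draw $N_j$ uniformly from $\{0,\dots,J-1\}$. Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by applying Refine$_{t_j}$ exactly $N_j$ times.
3. Return Trim$_{t_r}(\mathcal P_r)$.

### 5.2 Entropy under Refinement

Assume $m\ge1$ and let $\pi_v=d_v/(2m)$. Draw $u\sim\pi$ and then $z\sim q_u$, using the PageRank vectors of $\mathcal P$ at time $t$. Then $z\sim\pi$. Define
$$I_t(\mathcal P)=I(u;z)=\operatorname{Ent}(\pi)-\sum_v\pi_v\operatorname{Ent}(q_v).$$
Let $\operatorname{Ent}(\mathcal P)$ be the entropy of $C(u)$. We have $I(u;z)=\sum_v\pi_v\mathrm{KL}(q_v\|\pi)$, and $q_v$ is supported on $C(v)$. Hence the *deficit*
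$$D_t(\mathcal P):=I_t(\mathcal P)-\operatorname{Ent}(\mathcal P)=\sum_v\pi_v\,\mathrm{KL}(q_v\|\pi_{C(v)})\tag{4}$$
is nonnegative. It is small when most walks mix within their parts.

The next lemma says that a refinement raises the entropy of the partition by at least the deficit, and has little effect at shorter time scales.

**Lemma 5.2.** Let $\mathcal Q=\text{Refine}_t(\mathcal P)$ and $1\le s\le t$. Then

- (a) $\mathbf E\operatorname{Ent}(\mathcal Q)\ge I_t(\mathcal P)$;
- (b) $\mathbf E\,I_s(\mathcal Q)\le I_s(\mathcal P)+\frac12\Lambda^2(s/t)^{1/4}$.

*Proof.* (a) Draw $u\sim\pi$ independently of $h$, and set $z=h(q_u)$. The pair $(u,z)$ has the distribution defining $I_t(\mathcal P)$. Therefore
$$I_t(\mathcal P)\le I(u;z,h)=I(u;z\mid h)=\operatorname{Ent}(z\mid h)=\mathbf E\operatorname{Ent}(\mathcal Q).$$

(b) Let $\delta^s_e$ and $\delta_e^t$ be the distances for $\mathcal P$ at the two times. Let $q^s_v$ and $\tilde q^s_v$ be the PageRank vectors of $\mathcal P$ and $\mathcal Q$ at time $s$. An edge $e$ of $H$ is cut with probability at most $\delta^t_e$. Lemma 3.4, Cauchy–Schwarz and Lemma 3.3 give
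$$\mathbf E\sum_v\pi_v\|q_v^s-\tilde q_v^s\|\le\frac sm\sum_{e\in E(H)}\delta^s_e\delta^t_e\le2\ln n\,\sqrt{s/t}.$$
By (2) and Jensen's inequality, $I_s$ changes by at most $(2+\ln n)\sqrt{2\ln n}\,(s/t)^{1/4}$ in expectation. Finally, $2+\ln n\le\Lambda/2$ and $\sqrt{2\ln n}\le\Lambda$. ∎

**Lemma 5.3.** $\mathbf E\,D_{t_r}(\mathcal P_r)\le\varepsilon^2/512$.

*Proof.* Let $x_j=\mathbf E\,D_{t_j}(\mathcal P_j)$, so that $x_0\le\ln n$. Fix $j\ge1$. Let $\mathcal Q_0=\mathcal P_{j-1}$ and $\mathcal Q_{i+1}=\text{Refine}_{t_j}(\mathcal Q_i)$ for $0\le i<J$. Then $\mathcal P_j$ is distributed as $\mathcal Q_{N_j}$. We obtain
$$\begin{aligned}
Jx_j=\sum_{i<J}\mathbf E\,D_{t_j}(\mathcal Q_i)
&\le\mathbf E[\operatorname{Ent}(\mathcal Q_J)-\operatorname{Ent}(\mathcal Q_0)]\\
&\le\mathbf E[I_{t_{j-1}}(\mathcal Q_J)-\operatorname{Ent}(\mathcal Q_0)]\\
&\le x_{j-1}+\tfrac12J\Lambda^{-4}.
\end{aligned}$$
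The first inequality telescopes Lemma 5.2(a). The second uses the nonnegativity of (4). The third applies Lemma 5.2(b) $J$ times, with $s/t=\Lambda^{-24}$.

Thus $x_j\le x_{j-1}/J+\Lambda^{-4}/2$. Since $J\ge2$ and $J^r\ge\Lambda^4$, it follows that $x_r\le(1+\ln n)\Lambda^{-4}\le\varepsilon^2/512$. ∎

### 5.3 Stable Trimming

**Lemma 5.4.** For any $\mathcal P$, every cluster of Trim$_t(\mathcal P)$ induces a $1/(8t)$-expander. Moreover, $w(X)\le8\sum_vw_va_v$.

*Proof.* The second claim follows from $F_\theta(X)\le F_\theta(\emptyset)=0$ and $\theta\ge1/8$.

Let $C\in\mathcal P$ and $U=C\setminus X$. Take $Z\subseteq U$ with $w(Z)\le w(U)/2$, and put $g=|E(Z,U\setminus Z)|$ and $b=|E_H(Z,X)|$. The inequality $F_\theta(X\cup Z)\ge F_\theta(X)$ reads
$$t(g-b)\ge\sum_{v\in Z}w_v(a_v-\theta).$$
For $v\in Z$, we have $q_v(V\setminus Z)\ge\pi_C(V\setminus Z)-a_v\ge\frac12-a_v$. So Lemma 3.5 gives
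$$t(g+b)\ge\sum_{v\in Z}w_v(\tfrac12-a_v).$$
Adding the two inequalities yields $2tg\ge w(Z)/4\ge\operatorname{vol}(Z)/4$. ∎

**Lemma 5.5.** Run Trim$_t$ with the same $\theta$ on data $(H,w,a)$ and $(H',w',a')$, where $w'\le w$. The resulting sets satisfy $\mathbf E\,w(X\triangle X')\le32\kappa$, where
$$\kappa=2t\,|E(H)\triangle E(H')|+\|w-w'\|+\sum_v|w_va_v-w_v'a_v'|.$$

*Proof.* Let $c_v$ be the number of edges of $E(H)\triangle E(H')$ at $v$, and put
$$k_v=tc_v+|w_v-w'_v|+|w_va_v-w'_va'_v|.$$
Then $k(V)=\kappa$. Define $F^+_\theta(S)=F_\theta(S)-k(S)$, and let $X^+$ be a minimizer of $F_\theta^+$ of largest cardinality.

Adding $v$ to a set changes $F_\theta-F'_\theta$ by at most $k_v$ in absolute value. Hence $F^+_\theta-F'_\theta$ is a nonincreasing set function with values in $[-2\kappa,0]$. Using this and then the submodularity of $F'_\theta$,
$$\begin{aligned}
F^+_\theta(X^+\cup X')-F^+_\theta(X^+)&\le F'_\theta(X^+\cup X')-F'_\theta(X^+)\\
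&\le F'_\theta(X')-F'_\theta(X^+\cap X')\le0.
\end{aligned}$$
By the choice of $X^+$, it follows that $X'\subseteq X^+$.

As functions of $\theta$, the minima of $F^+_\theta$ and $F'_\theta$ are continuous and piecewise linear, with slopes $w(X^+)$ and $w'(X')$ almost everywhere. Their difference stays in $[-2\kappa,0]$. Therefore
$$\int_{1/8}^{1/4}w(X^+\setminus X')\,d\theta\le\int_{1/8}^{1/4}\big(w(X^+)-w'(X')\big)\,d\theta\le2\kappa.$$
The same argument applies with $F_\theta$ and $X$ in place of $F'_\theta$ and $X'$. The lemma follows because $X\triangle X'\subseteq(X^+\setminus X)\cup(X^+\setminus X')$ and $\theta$ has density $8$. ∎

### 5.4 Proof of Theorem 5.1

The algorithm performs at most $rJ$ matrix inversions and one minimum cut computation. Property 2 is Lemma 5.4.

*Cut edges.* By Lemmas 3.3 and 3.6, the expected number of edges cut by refinements is at most
$$Jm\sum_{j\ge1}\sqrt{2\ln n/t_j}\le4\Lambda^{-7}m\le\varepsilon m/2.$$
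Trimming cuts at most $w(X)$ further edges. Isolated vertices have $a_v=0$. So Lemma 5.4, Pinsker's inequality, (4) and Lemma 5.3 give
$$\mathbf E\,w(X)\le16m\,\mathbf E\sum_v\pi_va_v\le16m\sqrt{\mathbf E\,D_{t_r}(\mathcal P_r)/2}\le\varepsilon m/2.$$

*Sensitivity.* Run the algorithm on $G$ and $G-e$ with the same seed, using primes for the second run. Then $w'\le w$ and $\|w-w'\|\le2$. At any stage, let $y$ be the $w$-weight of the vertices whose labels differ. Initially $y\le2$.

The current graphs $H$ and $H'$ differ in at most $y+1$ edges. By Lemma 3.4,
$$\sum_vw_v\|q_v-q'_v\|\le4t(y+1)+8.\tag{5}$$
By Lemma 3.6, a refinement at time $t$ therefore multiplies $\mathbf E(y+1)$ by at most $13t$. Before trimming, we thus have $\mathbf E(y+1)\le3(13t_r)^{rJ}$.

It remains to bound $\kappa$ in Lemma 5.5. Let $C_c$ and $C'_c$ be the classes with label $c$. If both are nonempty, then
$$w(C_c)\,\|\pi_{C_c}-\pi'_{C'_c}\|\le2\|w\mathbf 1_{C_c}-w'\mathbf 1_{C'_c}\|.$$
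The right sides sum to at most $4y+4$. Vertices with different labels contribute at most $y$ to $\sum_vw_v|a_v-a'_v|$. Together with (5), this gives $\sum_vw_v|a_v-a'_v|=O(t_r(y+1))$, and hence $\kappa=O(t_r(y+1))$.

The final labels differ on a set of weight at most $y+w(X\triangle X')$. By Lemma 5.5, the sensitivity is
$$O\big(t_r(13t_r)^{rJ}\big)=\Lambda^{O(r^2\Lambda^{4/r})}.\qquad∎$$

## 6 Graphs of Bounded Degree

**Theorem 6.1.** Given $\Delta\ge1$, there is a randomized algorithm for graphs of maximum degree at most $\Delta$ with the following properties.

1. It cuts at most $\varepsilon m$ edges in expectation.
2. With probability $1-O(n^{-3})$, every cluster induces a $(\Delta\Lambda)^{-O(1)}$-expander.
3. Its sensitivity is $(\Delta\Lambda)^{O(1)}$.

Its output distribution can be sampled in expected time $\operatorname{poly}(n,1/\varepsilon)$.

The classes of Algorithm 1 are held together by walks that may leave them. We let each class take possession of a sparse random sample of these walks. Large connected pieces of the class then form one expander, while small connected pieces are already expanders.

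In this section, "poly" means $(\Delta\Lambda)^{O(1)}$.

### 6.1 The Algorithm

Run Algorithm 1 with parameter $\varepsilon/2$. Keep its $K$ and $t$, and let $C_c$ be the class with label $c$. Set
$$M=\Delta(t+1),\quad T=32(t+1),\quad\gamma=\frac{\varepsilon}{1040M^2},\quad\eta=\frac\varepsilon{16\Delta},\quad\sigma=\Big\lceil\frac{1536\ln n}{\gamma\eta}\Big\rceil.$$
Let $Q_v$ be the distribution of the whole PageRank walk from $v$, viewed as a sequence of vertices. Its expected number of entries is $t+1$. Since $w$ is stationary and $1\le w_v\le\Delta$,
$$\sum_vQ_v(\text{the walk meets }S)\le M|S|\qquad(S\subseteq V).\tag{6}$$

A *link* with label $c$ is an ordered pair of walks $(\omega,\tilde\omega)$, each with at most $T$ entries, that start at vertices $u,v\in C_c$ and end at a common vertex $z$. We call $u$ and $v$ its *terminals*. Its *intensity* is
$$\mu(c,\omega,\tilde\omega)=\frac\gamma{|C_c|}\cdot\frac{Q_u(\omega)Q_v(\tilde\omega)}{q_u(z)+q_v(z)}\le1.$$
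All other triples of a label and two sequences have intensity zero.

**Algorithm 3.**

1. Select each link independently with probability $1-e^{-\mu}$, which lies in $[\mu/2,\mu]$. Let $B_c$ be the set of vertices on selected links with labels other than $c$.
2. Draw $\theta$ uniformly from $[1/64,1/32]$. For $v\in C_c$, let $\rho_v=Q_v(\text{the walk meets }B_c)$. Call $v$ *free* if $\rho_v\le\theta$.
3. Let $\Gamma$ consist of the free vertices and the edges of $G$ between free vertices of equal label. A component of $\Gamma$ is *large* if it has at least $\sigma$ vertices, and *small* otherwise. Let $Y_c$ be the union of the large components in $C_c$.
4. Draw $\vartheta$ uniformly from $[\eta,2\eta]$. Call $c$ *active* if $C_c\neq\emptyset$ and $|Y_c|\ge\vartheta|C_c|$.
5. A selected link with label $c$ is *used* if $c$ is active, both terminals lie in $Y_c$, and the link avoids $B_c$. For each active $c$, output the cluster $U_c$ consisting of $Y_c$ and the vertices of its used links.
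6. Remove all the sets $U_c$ from the small components of $\Gamma$, and output the components of what remains. Output every other vertex as a singleton.

A free vertex of $C_c$ is not in $B_c$, so $U_c$ avoids all selected links with other labels. The sets $U_c$ are therefore disjoint. We set $U_c=\emptyset$ for inactive $c$.

For Step 1, the seed holds one uniform variable for each possible triple. To sample the output distribution, these need not be listed. For each $(u,v,z)$, compute the total intensity by dynamic programming, and draw a Poisson number of independent pairs of conditioned walks.

### 6.2 Cut Edges and Expansion

For a fixed first walk $\omega$ from $u$, the intensities sum to at most $\gamma Q_u(\omega)$, and likewise for a fixed second walk. By (6), the links through any one vertex have total intensity at most $2\gamma M\le1/2$. Hence, with probability at least $1-n2^{-K}\ge1-n^{-4}$,
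$$\text{every vertex lies on at most $K$ selected links.}\tag{7}$$

**Lemma 6.2.** Algorithm 3 cuts at most $\varepsilon m$ edges in expectation.

*Proof.* An edge can be cut only if its ends have different labels, or if one of its ends is not free, lies on a selected link, or lies in $Y_c$ for an inactive $c$.

Different labels account for at most $\varepsilon m/2$ edges in expectation. A vertex lies on a selected link with probability at most $2\gamma M$. So $\mathbf E\rho_v\le2\gamma M^2$, and $v$ fails to be free with probability at most $128\gamma M^2$. These two causes account for at most $260\gamma M^2m=\varepsilon m/4$ edges.

Each isolated vertex forms its own class, with $Y_c=\emptyset$, and there are at most $2m$ other vertices. So the inactive sets $Y_c$ meet at most $\Delta\cdot2\eta\cdot2m=\varepsilon m/4$ edges. ∎

**Lemma 6.3.** With probability $1-O(n^{-3})$, every cluster induces a $1/\mathrm{poly}$-expander.

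*Proof.* The clusters of Step 6 are connected and have fewer than $\sigma$ vertices, so they induce $1/(\Delta\sigma)$-expanders.

Fix labels satisfying (3), and fix $c$. Condition on $\theta$, $\vartheta$ and the links with other labels. This determines $B_c$, $Y=Y_c$ and whether $c$ is active, while the links with label $c$ remain independent. Suppose that $c$ is active.

*Intensity of usable links.* For $u\in Y$, let $\bar q_u(z)$ be the probability that the walk from $u$ has at most $T$ entries, avoids $B_c$, and ends at $z$. Then $\bar q_u\le q_u$ and $\|q_u-\bar q_u\|\le\frac1{32}+\frac1{32}$. For $u,v\in Y$, (3) gives
$$\sum_z\frac{\bar q_u(z)\bar q_v(z)}{q_u(z)+q_v(z)}\ge\sum_z\frac{q_u(z)q_v(z)}{q_u(z)+q_v(z)}-\frac18\ge\frac18 .$$
So the links with terminals $(u,v)$ that avoid $B_c$ have total intensity at least $\gamma/(8|C_c|)$.

*Blobs.* Partition each large component in $Y$ into connected *blobs* of sizes between $\sigma$ and $(\Delta+1)\sigma$. To do so, root a spanning tree and repeatedly remove a minimal rooted subtree with at least $\sigma$ vertices. Attach the final remainder to the last subtree removed.

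Let $Z$ be a union of $j\ge1$ blobs with $|Z|\le|Y|/2$. The expected number of used links from $Z$ to $Y\setminus Z$ is at least $\gamma\eta|Z|/32$. By the Chernoff bound, the number is at least $\gamma\eta|Z|/64$, except with probability $\exp(-\gamma\eta\sigma j/256)\le n^{-6j}$. There are at most $n^j$ choices of $Z$. A union bound gives this estimate for all $Z$ and all active $c$, except with probability $2n^{-4}$. Assume that it holds, together with (7).

*Expansion.* Let $S\subseteq U_c$ and $g=|E(S,U_c\setminus S)|$. At most $g$ blobs are split by $S$. Let $Z$ be the union of the blobs contained in $S$. Replacing $S$ by $U_c\setminus S$ if necessary, assume $|Z|\le|Y|/2$.

A used link from $Z$ to $Y\setminus Z$ either has a terminal in a split blob or contains one of the $g$ cut edges. By (7),
$$\gamma\eta|Z|/64\le K\big((\Delta+1)\sigma+1\big)g.$$
Thus $|S\cap Y|\le|Z|+(\Delta+1)\sigma g\le\mathrm{poly}\cdot g$.

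Each vertex of $S\setminus Y$ lies on a used link that has a terminal in $S\cap Y$ or contains a cut edge. Hence $|S\setminus Y|\le2TK(|S\cap Y|+g)$. We conclude that $\operatorname{vol}(S)\le\Delta|S|\le\mathrm{poly}\cdot g$. ∎

### 6.3 Sensitivity

**Lemma 6.4.** The sensitivity of Algorithm 3 is at most poly.

*Proof.* Use primes for the run on $G-e$. We build sets $X_0\subseteq\dots\subseteq X_6$, each of expected size at most poly, that contain the differences after each step. Let $X_0$ consist of the ends of $e$ and the vertices whose labels differ. Section 4.1 shows that $\mathbf E|X_0|\le\mathrm{poly}$.

*Step 1.* For nonnegative vectors, define $\Psi(x,y)=(x\otimes y)/(\|x\|+\|y\|)$, with $\Psi(0,0)=0$. Differentiating along a segment shows that
$$\|\Psi(x,y)-\Psi(x',y')\|\le2(\|x-x'\|+\|y-y'\|).$$
The intensity $\mu$ is $\gamma$ times a product of two factors.

- The first is the $(u,v)$ entry of $2\Psi(\mathbf 1_{C_c},\mathbf 1_{C_c})$. Summed over $c$, this array changes by at most $16|X_0|$ in norm. For fixed $u$, its entries sum to $1$ over $(c,v)$, and symmetrically for fixed $v$.
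- The second is an entry of $\Psi(Q_u^z,Q_v^z)$, where $Q_u^z$ is the restriction of $Q_u$ to walks ending at $z$. For fixed $(u,v)$, these arrays have total norm at most $1$, and change by at most $2(\|Q_u-Q_u'\|+\|Q_v-Q'_v\|)$ in total.

The measures $Q_u$ and $Q'_u$ agree on walks that avoid the ends of $e$. So (6) gives $\sum_u\|Q_u-Q'_u\|\le4M$, and therefore $\|\mu-\mu'\|\le16\gamma(|X_0|+M)$. Given the labels, this bounds the expected number of links selected in only one run. Add their vertices to $X_0$ to obtain $X_1$. Then $B_c\triangle B'_c\subseteq X_1$ for all $c$.

*Step 2.* For $v\notin X_0$, we have $|\rho_v-\rho'_v|\le Q_v(\text{the walk meets }X_1)$. By (6) and the choice of $\theta$, in expectation at most $64M|X_1|$ such vertices are free in only one run. Add them to obtain $X_2$.

*Step 3.* We have $\Gamma-X_2=\Gamma'-X_2$. Obtain $X_3$ by adding the components of this graph that have fewer than $\sigma$ vertices and a $G$-neighbor in $X_2$. Then $|X_3|\le(1+\Delta\sigma)|X_2|$. A free vertex outside $X_3$ lies either in a large component in both runs, or in the same small component in both. In particular, $Y_c\triangle Y'_c\subseteq X_3$.

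*Step 4.* Let $f_c=|Y_c|/|C_c|$, with $f_c=0$ for an empty class. The activity of $c$ changes with probability at most $|f_c-f'_c|/\eta$. Moreover,
$$\sum_c|C_c|\,|f_c-f'_c|\le\sum_c\big(|Y_c\triangle Y'_c|+|C_c\triangle C'_c|\big)\le4|X_3|.$$
Add $C_c$ for every $c$ whose activity changes. This gives $X_4$, with $\mathbf E|X_4|\le(1+4/\eta)\mathbf E|X_3|$.

*Step 5.* A link that is selected in both runs and avoids $X_4$ is used in both or in neither. Add the vertices of all links that are selected in both runs and meet $X_4$. This gives $X_5$, and $U_c\triangle U'_c\subseteq X_5$ for all $c$. By (7), $\mathbf E|X_5|\le(1+2TK)\mathbf E|X_4|+n^{-3}$.

*Step 6.* Add the small components of $\Gamma$ that meet $X_5$. This gives $X_6$, with $|X_6|\le(1+\sigma)|X_5|$.

Now name each $U_c$ by $c$, and name every other cluster by its vertex set. A vertex outside $X_6$ receives the same name in both runs. Hence $d_{\rm vol}\le2\Delta|X_6|$. ∎

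Lemmas 6.2, 6.3 and 6.4 prove Theorem 6.1.

## 7 Conclusions

For fixed $\varepsilon$, every graph can be decomposed into induced expanders with quasi-polylogarithmic inverse conductance and sensitivity. Both become polylogarithmic for bounded-degree graphs, and for linked clusters in all graphs. Keeping the seed fixed gives history-independent dynamic decompositions with these bounds on the expected change at every update, against an oblivious adversary. We do not claim fast update times.

Two questions remain open. The first is whether polylogarithmic sensitivity is possible for induced expanders without a degree bound. The second is whether a stable algorithm can reach conductance $\varepsilon/\operatorname{polylog}(n)$, as algorithms without a stability guarantee do.
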